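# Asymptotically Sharp Termination Bounds and a Sublinear Arithmetic Algorithm for Two-Choice Crowdsourcing with a Beta Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system must decide when a further answer is no longer worth its price. For two-choice questions with a linear profit and a Beta$(a,b)$ prior on accuracy, $a>b$, Gao et al. proved that a question which is not tied can be terminated once one choice has $M$ votes. Here $M$ is about $(a-b)/12$ times the ratio of the error loss to the price of an answer. They generate the optimal strategy in $O(M^2)$ operations.

We improve both results in the same model. We prove a termination bound for every lead $d\ge1$, which is about $3M/(2d+1)$. For fixed $a,b$ and large $M$, it is exact up to an additive $O(d^2)$ for all leads up to a constant multiple of $M^{1/3}$, and there are $(\frac12+o(1))M\ln M$ statuses at which the question should continue. For fixed $a,b$, we also generate the exact optimal strategy in $M^{2/3}\log^{O(1)}M$ unit-cost arithmetic operations and comparisons. This is sublinear in the termination bound itself.

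**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms]: Numerical Algorithms and Problems; G.3 [Probability and Statistics]

**Keywords:** Crowdsourcing, Decision-making, Optimal stopping

## 1. INTRODUCTION

Crowdsourcing platforms compensate for unreliable workers by asking the same question several times. Each answer has a price, and a wrong result causes a loss. Gao, Liu, Ooi, Wang and Chen [9] turned this trade-off into a stopping problem in which the difficulty of the question is unknown. Let $m\ge l$ be the vote counts, $L_Q$ the loss and $C_Q$ the price. Their Termination Theorem says that stopping is optimal when $m>l$ and

$$m\ge\frac12\left(\frac{L_Q(a-b)}{6C_Q}-(a+b)\right).$$

With $M$ the ceiling of the right side, dynamic programming then finds the strategy in $O(M^2)$ operations.

Three issues remain. First, the theorem treats a lead of one vote and a lead of a hundred votes alike. Second, it has no converse, so it does not tell us how much of the search space is needed. Third, backward induction spends at least one operation for each possible number of answers. This is also true of the fast $O(T\log^2T)$ methods for $T$-step lattice stopping problems [2].

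We address these issues for two-choice questions under the linear model of [9], with $a>b>0$. Our contributions are as follows.

- We replace the constant $6$ above by $2(2d+1)$, where $d=m-l$. We prove a converse that leaves a gap of only $\frac52d(d+1)$ votes, provided $m\ge2d(d+1)+(a-b)^2/2$ (Theorem 4.1).
- For fixed $a,b$, we show that $\frac12M\ln M+O(M\sqrt{\log M})$ statuses are continuing (Theorem 4.2). A restricted dynamic program takes $O(M\log M)$ operations, and no method that evaluates every continuing status can take fewer.
- For fixed $a,b$, we generate the exact optimal strategy in $\tilde O(M^{2/3})$ operations (Theorem 5.1). Each online decision then takes constant time.

Throughout, $\tilde O$ hides logarithmic factors. An operation is an exact addition, subtraction, multiplication, division or comparison, which is also the measure behind the $O(M^2)$ bound. We make no claim about bit complexity or floating-point stability.

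Section 2 outlines the method and Section 3 sets up the model. Section 4 proves the termination bounds, and Section 5 develops the algorithm. Section 6 discusses related work, and Section 7 concludes.

## 2. OVERVIEW

We arrange the statuses in rows by the number of answers. After a reweighting, the lead becomes a simple random walk that pays for every step and earns a reward only at ties. Comparison with quadratic functions gives the termination bounds.

The algorithm splits the rows at a number $n^*$ of order $M^{2/3}$. Beyond $n^*$, the continuing statuses form a staircase of $O(M^{1/3})$ strips. We show that $T$ rows of a strip of width $d$ can be crossed in $\tilde O(\sqrt{Td}+d)$ operations, and that the end of each strip can be found by binary search. Up to $n^*$, the boundary moves by one position per row, and a divide-and-conquer method needs only polylogarithmic work per row.

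## 3. PRELIMINARIES

**Model.** The two choices are equally likely to be correct. Independently, the question has an accuracy $A\sim\mathrm{Beta}(a,b)$ with $a>b>0$. Given $A$, the answers are independent and each is correct with probability $A$. The result is the majority vote. Stopping after $k$ answers gives the profit $V_Q-kC_Q$, reduced by $L_Q$ if the result is wrong. We maximize the expected profit.

The displayed formula for the continuation profit in [9] subtracts $C_Q$ a second time. We charge each answer once, as do their Definition 4.1 and the recursion in the proof of their Theorem 4.5.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $s,\ \delta$ | $a+b$ and $a-b$ |
| $R,\ K$ | $L_Q/C_Q$ and $R\delta/2$ |
| $(m,l)$ | status with vote counts $m\ge l$ |
| $n,\ d,\ t$ | row $m+l$, lead $m-l$, and $s+n$ |
| $M_d$ | $\frac12\left(\frac K{2d+1}-s\right)$ |
| $M$ | $\lceil M_1\rceil$, the bound of [9] |

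**Weights.** A *point* $[n,j]$ has $|j|\le n$ and $j\equiv n \pmod 2$. The status $(m,l)$ corresponds to the points $[n,\pm d]$. Define

$$H[n,j]=E\big[(2A)^{(n+j)/2}(2-2A)^{(n-j)/2}\big].$$

The moments of the Beta distribution give $H[0,0]=1$ and

$$H[n+1,j\pm1]=\frac{t\pm(\delta+j)}{t}H[n,j],\qquad H[n+2,j]=\frac{t^2-(\delta+j)^2}{t(t+1)}H[n,j].\tag{1}$$

Let $W[n,j]=\frac12(H[n,j]+H[n,-j])$ and $Z[n,j]=\frac12(H[n,j]-H[n,-j])$. Since $a>b$, $Z$ has the sign of $j$. An answer sequence ending at $[n,j]$ has probability $2^{-n}W[n,j]$, and its majority is correct with probability $\frac12+|Z|/(2W)$.

Write $2A=ze^\theta$ and $2-2A=ze^{-\theta}$, so that $z=1/\cosh\theta$. Then

$$W[n,j]=E[z^n\cosh(j\theta)].\tag{2}$$

Thus $W$ is nondecreasing in $|j|$ and nonincreasing in $n$.

**Profit recursion.** For a function $f$ on points, put $\bar f[n,j]=\frac12(f[n+1,j-1]+f[n+1,j+1])$. By (1), $\bar W=W$ and $\bar Z=Z$. Let $\Psi=\frac R2|Z|-nW$. The profit of stopping is $V_Q-L_Q/2+C_Q\Psi/W$. The optimal profit is the same expression with $\Psi$ replaced by a function $U$ satisfying $U=\max\{\Psi,\bar U\}$.

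Using the sign of $Z$ and (1), we get

$$\bar\Psi-\Psi=\kappa(n)\mathbf 1_{j=0}-W,\qquad \kappa(n)=\tfrac R2Z[n+1,1]=\frac KtW[n,0].$$

Hence $X=U-\Psi$ satisfies

$$X=\max\{0,\mathcal BX\},\qquad\text{where }\ \mathcal Bf=\kappa(n)\mathbf 1_{j=0}-W+\bar f.\tag{3}$$

In rows with $t\ge K$, no answer has a positive expected gain, so $X=0$ there. All backward inductions below start from these rows. A point or status is *continuing* if $X>0$ and *stopping* otherwise. Every tie with $t<K$ is continuing.

The function $G=X/W$ is the value of the option to continue, in units of $C_Q$. Since the accuracy can rise by at most $1/2$, we have $G\le R/2$. Regarding $G(m,l)$ as symmetric in $m$ and $l$, equation (3) reads

$$G(m,l)=\max\Big\{0,\ \frac{K\mathbf 1_{m=l}}{s+2m}-1+\pi G(m+1,l)+(1-\pi)G(m,l+1)\Big\},\tag{4}$$

where $\pi=\pi(m,l)=W[n+1,d+1]/(2W[n,d])$. By (2), $\pi\ge\frac12$. Also $W[n,d]=E[(2A')^m(2-2A')^l]$, where $A'$ is $A$ or $1-A$ according to a fair coin. The Cauchy–Schwarz inequality therefore gives $\pi(m+1,l)\ge\pi(m,l)$.

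**Boundary.** For $t<K$, let $\beta(n)$ be the largest continuing lead in row $n$. If there is none, which requires $n$ to be odd, let $\beta(n)=-1$. The monotonicity of $G$ in the next lemma is used without proof in [9].

LEMMA 3.1.

1. *In each row, $X$, $\bar X$ and $G$ are nonincreasing in $|j|$.*
2. *$G(m+1,l)\le G(m,l)$ for $m\ge l$.*
3. *If $[n,d]$ is continuing and $d\ge1$, then so is $[n+1,d-1]$.*
4. *If $s+n+1<K$, then $|\beta(n+1)-\beta(n)|\le1$.*

PROOF. For part 1, note that $\bar X[n,j]-\bar X[n,j+2]=\frac12(X[n+1,|j-1|]-X[n+1,j+3])$ for $0\le j\le n-2$. Backward induction in (3), with the monotonicity of $W$, gives the claim.

Part 2 is also a backward induction. Let $m=l$. If $s+2m\le K$, it follows from (4), and otherwise both sides vanish. Let $m>l$ and $\pi'=\pi(m+1,l)$. The induction hypothesis, part 1 and $\pi'\ge\pi$ give

$$\begin{aligned}\pi'G(m+2,l)+(1-\pi')G(m+1,l+1)&\le\pi'G(m+1,l)+(1-\pi')G(m,l+1)\\&\le\pi G(m+1,l)+(1-\pi)G(m,l+1).\end{aligned}$$

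Now apply (4). In part 3 we have $\bar X[n,d]>0$, so part 1 applies. Part 4 follows from parts 2 and 3. □

## 4. TERMINATION

In this section we locate the boundary, count the statuses inside it, and show that its late part is a staircase.

### 4.1 A Bound for Every Lead

THEOREM 4.1 (TERMINATION THEOREM). *Let $a>b>0$, and let $(m,l)$ be a status with lead $d\ge1$.*

*(a) It is stopping if*

$$m\ge M_d=\frac12\left(\frac{L_Q(a-b)}{2(2d+1)C_Q}-(a+b)\right).$$

*(b) It is continuing if $\ 2d(d+1)+\delta^2/2\le m<M_d-\frac52d(d+1)$.*

*(c) It is stopping if $d^2\ge1+4(s+m+l)\log_2R$.*

PROOF. *Part (a).* This is the case $D=d$, $m_0=m$ of the following lemma, which we prove afterwards.

LEMMA 4.1. *Let $D\ge0$ be an integer, $m_0\ge0$, and $K\le(2D+1)(s+2m_0)$. Put $\phi(j)=(D-j)(D+1-j)$ for $0\le j\le D$, and $\phi(j)=0$ for $j>D$. Then $G(m,l)\le\phi(m-l)$ for every status with $m\ge m_0$.*

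*Part (b).* Let $J_k$ be a simple symmetric random walk from $J_0=d$, and let $\tau$ be the first time that $|J_k|=d+1$. Put $\nu_k=\Pr(J_k=0,\ k<\tau)$. The following three processes are martingales:

$$J_k^2-k,\qquad |J_k|-\sum_{i<k}\mathbf 1_{J_i=0},\qquad k|J_k|-\tfrac13|J_k|^3-\sum_{i<k}\big(i+\tfrac23\big)\mathbf 1_{J_i=0}.$$

Since $\tau$ has exponential tails, optional stopping gives

$$E\tau=2d+1,\qquad\sum_k\nu_k=1,\qquad\sum_kk\nu_k=d^2+2d.$$

We iterate $X\ge\mathcal BX$ up to time $\tau$ and use $X\ge0$. By (2), $W[n+k,J_k]\le W[n,d]$ for $k<\tau$. Therefore

$$X[n,d]\ge\sum_k\nu_k\,\kappa(n+k)-(2d+1)W[n,d].\tag{5}$$

Let $c=d(d+1)$, which is even, and let $u=s+2m$. We bound the two terms of (5) in turn.

The formula $\kappa(k)=\frac R2E[z^k(2A-1)]$ extends $\kappa$ to real $k\ge0$. The prior density at $x\ge\frac12$ is at least the density at $1-x$, and $z$ is the same at these two values. So $\kappa$ is a nonnegative mixture of exponentials, and is convex. By Jensen's inequality, the sum in (5) is at least

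$$\kappa(n+d^2+2d)=\frac K{u+c}W[2m+c,0].$$

Integrating $\tanh(d\theta)\le d\tanh\theta$ over $\theta\ge0$ gives $\cosh(d\theta)\le(\cosh\theta)^{d^2}$. By (2), $W[n,d]\le E[z^{n-d^2}]=W[2m-c,0]$.

For even $k$ with $s+k\ge\delta^2$, (1) gives $W[k+2,0]/W[k,0]\ge(s+k-1)/(s+k+1)$. The hypothesis $2m\ge4c+\delta^2$ lets us multiply these inequalities from $k=2m-c$ onward:

$$\frac{W[2m+c,0]}{W[2m-c,0]}\ge\frac{u-c-1}{u+c-1}.$$

Thus (5) is positive whenever

$$\frac K{2d+1}>\frac{(u+c)(u+c-1)}{u-c-1}=u+c+2c\,\frac{u+c}{u-c-1}.$$

Since $u\ge4c\ge3c+2$, the right side is at most $u+5c$. Finally, $u+5c<K/(2d+1)$ is exactly the condition $m<M_d-\frac52c$.

*Part (c).* Suppose that $[n,d]$ is continuing, and let $j_0=n\bmod2$. By (3), Lemma 3.1 and $G\le R/2$,

$$W[n,d]<\bar X[n,d]\le\bar X[n,j_0]\le\tfrac R2W[n,j_0].$$

For $0\le j\le n-2$, (1) gives

$$\frac{H[n,j+2]}{H[n,j]}=\frac{t+\delta+j}{t-\delta-j-2}\ge1+\frac{j+1}t\ge2^{(j+1)/t}.$$

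Multiplying over $j=j_0,j_0+2,\dots,d-2$, we obtain

$$2W[n,d]\ge H[n,d]\ge2^{(d^2-1)/(4t)}H[n,j_0]\ge2^{(d^2-1)/(4t)}W[n,j_0].$$

Hence $d^2<1+4t\log_2R$. □

PROOF OF LEMMA 4.1. The larger vote count never decreases, so we may use backward induction in (4) on the statuses with $m\ge m_0$. Let $j=m-l$, and bound the second entry of the maximum.

- If $j=0$, it is at most $2D+\phi(1)=\phi(0)$.
- If $1\le j\le D$, we use $\pi\ge\frac12$ and the monotonicity of $\phi$. It is at most $-1+\frac12(\phi(j-1)+\phi(j+1))=\phi(j)$.
- If $j>D$, it is at most $-1$. □

The case $d=1$ of part (a) is the bound of [9], and the bound is strictly smaller for every other lead. For fixed $a,b$, large $K$ and $1\le d\le K^{1/3}/3$, parts (a) and (b) show that the largest continuing $m$ with lead $d$ lies in

$$\big[M_d-\tfrac52d(d+1)-1,\ M_d\big).$$

In particular, no factor $2(2d+1)$ in part (a) can be increased. Table 2 evaluates the bounds for the prior used in [9].

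**Table 2: Bounds on $m$ for $a=6$, $b=2$, $L_Q=1000\,C_Q$**

| Lead $d$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Stopping from, by [9] | 330 | 330 | 330 | 330 | 330 |
| Stopping from, by (a) | 330 | 196 | 139 | 108 | 44 |
| Continuing, by (b) | 12–324 | 20–180 | 32–108 | 48–57 | no claim |

We record two consequences of Lemma 4.1. First, since $n\le2m$,

$$[n,d]\text{ continuing, }d\ge0\ \Longrightarrow\ (2d+1)(s+n)<K.\tag{6}$$

Second, put $\gamma=K/(s+n)$, take $m_0=n/2$, and let $D\ge0$ be least with $2D+1\ge\gamma$. Then $D\le\gamma$ and $D(D+1)\le2\gamma^2$. Hence, in all rows from $n$ on,

$$X\le2\gamma^2W,\qquad\text{and }X=0\text{ where }|j|\ge\gamma.\tag{7}$$

### 4.2 Size of the Search Space

THEOREM 4.2. *For fixed $a>b>0$ and $M\to\infty$, the number of continuing statuses is $\frac12M\ln M+O(M\sqrt{\log M})$.*

PROOF. By Theorem 4.1(c), the rows $n\le K^{2/3}$ contain $O(K\sqrt{\log K})$ continuing statuses. By (6) and parity, a row with $K^{2/3}<n<K$ contains at most $K/(4n)+1$. These rows contribute at most $\frac K{12}\ln K+O(K)$.

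Conversely, Theorem 4.1(b) supplies at least $\frac K{2(2d+1)}-O(d^2)$ continuing statuses with lead $d$. Summing over $1\le d\le K^{1/3}$ gives $\frac K{12}\ln K-O(K)$. Finally, $K=6M+O(1)$. □

Only $O(K\log K)$ points satisfy the inequality in (6). After tabulating the rising factorials of $a$, $b$ and $s$, any value of $H$ costs $O(1)$ operations. Running (3) on these points therefore generates the strategy in $O(M\log M)$ operations. To do better, we must skip most continuing statuses.

### 4.3 The Staircase

Let $n^*$ be the least power of two with $n^*\ge3K^{2/3}+8\delta^2+2$. Let $N_d$ be the last row in which lead $d$ is continuing, or $-\infty$ if there is none. By Lemma 3.1 and (6), every finite $N_d$ satisfies $N_d<K/(2d+1)$ and, if $d\ge1$, $N_d<N_{d-1}$.

THEOREM 4.3. *A point $[n,j]$ with $n\ge n^*$ is continuing if and only if $n\le N_{|j|}$.*

PROOF. Put $\lambda_n=t/(t+2)$ and $\gamma=K/t$. We use the following lemma.

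LEMMA 4.2. *Let $[n,j]$ be a point with $n\ge n^*$ and $|j|\le\gamma$. Suppose that $f\le X$ in row $n+1$, and that $f[n+3,i]\le\lambda_{n+1}f[n+1,i]$ for $i=j\pm1$. Then $\mathcal Bf[n+2,j]\le\lambda_n\mathcal Bf[n,j]$.*

By backward induction, all points with $n\ge n^*$ satisfy

$$X[n+2,j]\le\lambda_nX[n,j].\tag{8}$$

Indeed, for $|j|\le\gamma$ this follows from the lemma and (3), and for $|j|>\gamma$ the left side vanishes by (7). So a lead that is continuing in row $N_d$ is continuing in all earlier rows $n\ge n^*$ of the same parity in which it occurs. □

PROOF OF LEMMA 4.2. The difference $\mathcal Bf[n+2,j]-\lambda_n\mathcal Bf[n,j]$ is at most

$$\big(\kappa(n+2)-\lambda_n\kappa(n)\big)\mathbf 1_{j=0}-\big(W[n+2,j]-\lambda_nW[n,j]\big)+(\lambda_{n+1}-\lambda_n)\bar X[n,j].$$

The first term is nonpositive because $W[n+2,0]\le W[n,0]$. By (1) and $t\ge2$,

$$\frac{W[n+2,j]}{W[n,j]}-\lambda_n\ge\frac{t^2-(\delta+\gamma)^2}{t(t+1)}-\frac t{t+2}\ge\frac{t-2(\delta+\gamma)^2}{(t+1)(t+2)}.$$

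We have $\lambda_{n+1}-\lambda_n=2/((t+2)(t+3))$. By (7), the last term is therefore at most $4\gamma^2W[n,j]/((t+1)(t+2))$.

It remains to check that $t\ge2(\delta+\gamma)^2+4\gamma^2$. The right side is at most $4\delta^2+8\gamma^2$, and the choice of $n^*$ gives $\delta^2\le t/8$ and $\gamma^2\le t/27$. □

## 5. STRATEGY GENERATION

In this section we prove our main algorithmic result.

THEOREM 5.1. *Fix $a>b>0$. As $M\to\infty$, the exact optimal strategy and its expected profit can be computed deterministically in $\tilde O(M^{2/3})$ unit-cost arithmetic operations and comparisons. The strategy is stored as $O(M^{2/3})$ integers, from which the decision at any status is read in $O(1)$ operations.*

We use two standard facts [15, Chapters 8 and 10]. Over a field, two polynomials of degree at most $B$ can be multiplied in $\tilde O(B)$ operations. One such polynomial can be evaluated at $B$ points in $\tilde O(B)$ operations. With a product tree, the first fact also lets us multiply $B$ polynomial matrices of bounded size and degree in $\tilde O(B)$ operations. Integer parts and integer roots of numbers of size $K^{O(1)}$ are found by binary search.

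### 5.1 Crossing a Strip

Our first lemma adapts the baby-step giant-step method of [5, 8]. The saving comes from using one giant step for all residue classes.

LEMMA 5.1. *Let $\Lambda(e)$ be a square matrix of bounded size. Suppose that its entries are rational functions of bounded degree, given with a common denominator that is nonzero at $0,\dots,T-1$. Let $v_e=\Lambda(e)v_{e+1}$ for $0\le e<T$. Given $v_T$ and $D\ge1$, we can compute $v_0$ and the sums of $v_0,\dots,v_T$ over each residue class of indices modulo $D$ in $\tilde O(\sqrt{TD}+D)$ operations.*

PROOF. If $T<D$, run the recurrence. Otherwise put $B=D\lceil\sqrt{T/D}\,\rceil$ and $T'=B\lfloor(T-D)/B\rfloor$. Compute $v_{T'},\dots,v_T$ directly, in $O(B)$ operations.

Let $\epsilon_i=1$ if $D$ divides $i$, and $\epsilon_i=0$ otherwise. With $e$ an indeterminate, form the product, from left to right,

$$\Pi(e)=\prod_{i=0}^{B-1}\begin{pmatrix}\Lambda(e+i)&0\\ \epsilon_i\Lambda(e+i)&I\end{pmatrix}.$$

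Its numerators and common denominator have degree $O(B)$ and cost $\tilde O(B)$ operations. It maps $(v_{e+B},\sigma)$ to $(v_e,\ \sigma+v_e+v_{e+D}+\dots+v_{e+B-D})$.

Evaluate $\Pi$ at the points $\rho+iB$ with $0\le\rho<D$ and $0\le i<T'/B$. There are at most $DT/B\le B$ points. No denominator vanishes, because every argument of $\Lambda$ lies in $0,\dots,T-1$.

For each $\rho$, apply these matrices in decreasing order of $i$ to $(v_{T'+\rho},0)$. This yields $v_\rho$ and the sum over the indices $e<T'$ in class $\rho$. Add the terms with $e\ge T'$. The total cost is $\tilde O(B)$. □

In particular, with $D=1$, a product of $T$ consecutive values of a rational function of bounded degree costs $\tilde O(\sqrt T)$ operations.

LEMMA 5.2. *Let $p,q$ be monic polynomials of degree $r\le3$ with no root in $[0,\infty)$, and let $h(i+1)=h(i)p(i)/q(i)$. Put $y=(1+\xi)^2/(4\xi)$. Given $h(0)$ and $T,D\ge1$, the Laurent polynomial $\Phi=\sum_{i<T}h(i)y^i$ can be reduced modulo $\xi^D-1$ in $\tilde O(\sqrt{TD}+D)$ operations.*

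PROOF. First compute $h(T)$ by Lemma 5.1. With $\vartheta=y\,\frac{d}{dy}$, telescoping gives

$$y\,p(\vartheta)\Phi-q(\vartheta-1)\Phi=q(T-1)h(T)y^T-q(-1)h(0).\tag{9}$$

Put $x=1/\xi$ and $\partial=\xi\,\frac d{d\xi}$. Then

$$4xy=(1+x)^2,\qquad\vartheta=\frac{1+x}{1-x}\,\partial,\qquad\partial x=-x.$$

By induction on $k$, the operator $(1-x)^{2k}\vartheta^k$ is a polynomial in $\partial$ whose coefficients, written on the left, are polynomials in $x$. At $x=0$ it equals $\partial^k$. Multiplying (9) by $4x(1-x)^{2r}$ therefore gives

$$\sum_{i=0}^{\nu}x^ip_i(\partial)\Phi=4x(1-x)^{2r}\big(q(T-1)h(T)y^T-q(-1)h(0)\big),\qquad p_0=p.\tag{10}$$

Here $\nu$ and the degrees of the $p_i$ are bounded, and the $p_i$ are found in $O(1)$ operations.

Write $\Phi=\sum_ec_e\xi^e$ and $y^T=\sum_e\eta_e\xi^e$, where $\eta_e=4^{-T}\binom{2T}{T+e}$. Compare the coefficients of $\xi^e$ in (10) for $e\ge0$. The term containing $h(0)$ has only negative powers of $\xi$. So $\sum_ip_i(e+i)c_{e+i}$ is a fixed linear combination of $\eta_{e+1},\dots,\eta_{e+2r+1}$. Moreover,

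$$\eta_e=\frac{T+e+1}{T-e}\,\eta_{e+1}\qquad(0\le e<T).$$

Hence the vectors $v_e=(c_e,\dots,c_{e+\nu-1},\eta_e,\dots,\eta_{e+2r})$ satisfy a recurrence $v_e=\Lambda(e)v_{e+1}$ with common denominator $p(e)(T-e)$. This is nonzero for $0\le e<T$. The only nonzero entry of $v_T$ is $\eta_T=4^{-T}$.

Lemma 5.1 gives $c_0$ and the sums of $c_e$ over the residue classes of $e\ge0$. Since $c_{-e}=c_e$, these determine the remainder. □

LEMMA 5.3. *Let $d\ge1$, $N\equiv d-1\pmod2$, and $n=N-2T\ge d+1$. Let $\tilde X$ be even in $j$ and vanish for $|j|\ge d$ in rows $n,\dots,N$. Suppose that $\tilde X=\mathcal B\tilde X$ for $|j|<d$ in rows $n,\dots,N-1$. From row $N$ of $\tilde X$ and $H[N,d-1]$, we can compute row $n$ of $\tilde X$ and $H[n,d-1]$ in $\tilde O(\sqrt{Td}+d)$ operations.*

PROOF. By (1) and Lemma 5.1 we obtain $H[n,d-1]$. The values of $H$ and $\Psi$ with $|j|\le d$ in rows $n$, $n+1$ and $N$ then follow from (1) in $O(d)$ operations.

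The function $\tilde U=\tilde X+\Psi$ equals the average of its two successors for $|j|<d$, and equals $\Psi$ for $|j|=d$. Encode row $k$ as

$$Y_k=\sum_{|j|<d}\tilde U[k,j]\,\zeta^j\in\mathbb R[\zeta]/(\zeta^{2d}+1),$$

where the sum is over points, and put $\omega=(\zeta+\zeta^{-1})/2$. We have $\zeta^d+\zeta^{-d}=0$, and $\tilde U$ is even. So the terms that leave the strip cancel when we multiply by $\omega$. It follows that

$$Y_k=\begin{cases}\omega Y_{k+1},&k\equiv d,\\ \omega Y_{k+1}+\frac12\Psi[k+1,d]\,(\zeta^{d-1}+\zeta^{1-d}),&k\equiv d-1,\end{cases}$$

with congruences modulo 2. Iterating, we obtain

$$Y_n=\omega^{2T}Y_N+\tfrac12(\zeta^{d-1}+\zeta^{1-d})\sum_{i<T}\Psi[n+1+2i,d]\,\omega^{2i}.\tag{11}$$

Repeated squaring gives the first term in $\tilde O(d)$ operations. For the sum, set $\xi=\zeta^2$, so that $\omega^2=y$ and $\xi^{2d}=1$.

The sequence $\Psi[k,d]$ is a linear combination of the four sequences $H[k,\pm d]$ and $kH[k,\pm d]$. For $j=\pm d$, (1) gives

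$$\frac{H[k+2,j]}{H[k,j]}=\frac{(2a+k+j)(2b+k-j)}{(s+k)(s+k+1)}.$$

Multiplying the sequence by $k$ adds the factor $(k+2)/k$ to this ratio. With $k=n+1+2i$, each of the four ratios is a quotient of monic polynomials in $i$, of equal degree two or three, whose roots are negative. Four applications of Lemma 5.2 with $D=2d$ evaluate the sum. Since the powers $\zeta^j$ with $|j|<d$ are linearly independent, $Y_n$ determines row $n$. □

### 5.2 Finding the End of a Strip

Let $d\ge1$ and suppose that $N=N_{d-1}>n^*$. Define $\tilde X=X$ in rows $k\ge N$. In rows $n^*\le k<N$, define

$$\tilde X=\mathcal B\tilde X\ \text{ for }|j|<d,\qquad\tilde X=0\ \text{ for }|j|\ge d.\tag{12}$$

Backward induction gives $\tilde X\le X$. By Theorem 4.3 and the strict decrease of the $N_j$, the continuing points of a row $k\ge n^*$ with $N_d<k\le N+1$ are exactly those with $|j|<d$. Therefore (12) also holds in rows $N$ and $N+1$, and $\tilde X=X$ in all rows $k\ge n^*$ with $k>N_d$.

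The next lemma shows that the strip gives a correct test even after we have run past its end.

LEMMA 5.4. *Let $n^*\le n<N$ and $n\equiv d\pmod2$. Then $\mathcal B\tilde X[n,d]>0$ if and only if $n\le N_d$.*

PROOF. If $n\ge N_d$, then $\tilde X=X$ in row $n+1$. So $\mathcal B\tilde X[n,d]=\mathcal BX[n,d]$, which is positive exactly when $n=N_d$.

Now let $n<N_d$. By (6), $d\le K/(s+k)$ for every $k\le N_d$. By (8), the inequality $\tilde X[k+2,j]\le\lambda_k\tilde X[k,j]$ holds at all points of row $k=N_d+1$.

Suppose that this inequality holds in row $k+1$, where $n^*\le k\le N_d$. Lemma 4.2 gives

$$\mathcal B\tilde X[k+2,j]\le\lambda_k\,\mathcal B\tilde X[k,j]\qquad(|j|\le d).$$

By (12), the inequality for $\tilde X$ then holds in row $k$. So the displayed inequality holds for all $n^*\le k\le N_d$. Taking $j=d$, positivity passes from row $N_d$ to rows $N_d-2,N_d-4,\dots,n$. □

### 5.3 The Early Rows

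Assume that $s+n^*<K$. After $O(n^*)$ operations to tabulate rising factorials, any value of $\Psi$ in rows $n\le n^*$ costs $O(1)$. We treat these rows by the trapezoid recursion of Ahmad et al. [2]. We give the proof because our boundary can move in both directions.

The *front of depth $w$* of row $n$ consists of $\beta(n)$ and the values $U[n,j]$ with $\max\{0,\beta(n)-w\}\le j\le\beta(n)$. Since $U$ is even and equals $\Psi$ beyond $\beta(n)$, the front gives $U[n,j]$ for all $j\ge\beta(n)-w$.

LEMMA 5.5. *Let $T$ be a power of two, $T\le n\le n^*$, and $2T\le w\le6T$. From the front of depth $w+2T$ of row $n$, we can compute $\beta(n-1),\dots,\beta(n-T)$ and the front of depth $w$ of row $n-T$ in $\tilde O(T)$ operations.*

PROOF. For $T=1$, apply $U=\max\{\Psi,\bar U\}$ at the points of row $n-1$ with $\beta(n)-1-w\le j\le\beta(n)+1$. By Lemma 3.1, this finds the new boundary and front.

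For $T\ge2$, make two recursive calls. The first goes from depth $4T$ in row $n$ to depth $3T$ in row $n-T/2$. The second goes from there to depth $2T$ in row $n-T$. Since $\beta(n-T)\le\beta(n)+T$, we now know $U[n-T,j]$ for all $j\ge\beta(n)-T$.

The remaining points satisfy $\max\{0,\beta(n-T)-w\}\le j<\beta(n)-T$. After $i\le T$ steps from such a point, the lead is less than $\beta(n)-(T-i)\le\beta(n-T+i)$. All these points are continuing, so

$$U[n-T,j]=2^{-T}\sum_{i=0}^T\binom Ti U[n,j-T+2i].$$

The values on the right are available because $j-T\ge\beta(n)-w-2T$. One polynomial multiplication of degree $O(T)$ evaluates all these sums. The cost satisfies $C(T)\le2C(T/2)+\tilde O(T)$, so $C(T)=\tilde O(T)$. □

### 5.4 The Algorithm

Algorithm 1 combines these steps. For fixed $a,b$ and large $K$, we have $N_0>n^*$.

> **Algorithm 1: Generate Optimal Strategy**
>
> **Input:** $a$, $b$, $L_Q$, $C_Q$
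> **Output:** the thresholds $N_d>n^*$, and $\beta(0),\dots,\beta(n^*)$
>
> 1. Let $N_0$ be the largest even $n$ with $s+n<K$. Compute row $N_0$ of $X$, and set $d\leftarrow1$.
> 2. Set $N\leftarrow N_{d-1}$. Apply the test of Lemma 5.4 at rows $N-1,N-3,N-7,\dots$, replacing a row below $n^*$ by the lowest admissible row. Stop when a test succeeds or that row has been tested. After a success, find $N_d$ by bisection. Otherwise $N_d<n^*$.
> 3. If $N_d>n^*$, compute row $N_d$ of $X$, increase $d$ by one, and return to line 2.
> 4. Compute row $n^*$ of $X$, and hence of $U$.
> 5. Apply Lemma 5.5 with $n=T=n^*$ and $w=2n^*$.

PROOF OF THEOREM 5.1. In line 1, the only nonzero value of the row is $X[N_0,0]=\kappa(N_0)-W[N_0,0]$. By (1) and Lemma 5.1, it costs $\tilde O(\sqrt K)$ operations. We carry one value of $H$ along with each computed row.

Since $N_d<K/(2d+1)$ and $n^*\ge3K^{2/3}$, line 2 is executed for $d=1,\dots,D$ with $D=O(K^{1/3})$. In particular, $n^*\ge D+1$ for large $K$, as Lemma 5.3 requires.

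Put $T_d=N_{d-1}-\max\{N_d,n^*\}$. Line 2 is correct by Lemma 5.4. It makes $O(\log K)$ tests, each within $2T_d$ rows of $N$. A test at row $n$ needs row $n+1$ of $\tilde X$, which Lemma 5.3 supplies in $\tilde O(\sqrt{dT_d}+d)$ operations.

Line 3 needs one more crossing, to row $N_d+1$, followed by one step of (3). Line 4 needs a crossing to whichever of $n^*+1$ and $n^*+2$ has the parity of $N$, followed by at most two steps of (3). In both cases $\tilde X=X$ in the row reached. Each step of (3) costs $O(d)$.

Summation by parts gives

$$\sum_{d=1}^DdT_d\le\sum_{d=0}^{D-1}N_d\le\sum_{d=0}^{D-1}\frac K{2d+1}=O(K\log K).$$

By the Cauchy–Schwarz inequality,

$$\sum_{d=1}^D\big(\sqrt{dT_d}+d\big)\le\Big(D\sum_{d=1}^DdT_d\Big)^{1/2}+D^2=\tilde O(K^{2/3}).$$

Line 5 costs $\tilde O(n^*)=\tilde O(K^{2/3})$. It also yields $U[0,0]$, and hence the optimal profit $V_Q-L_Q/2+C_QU[0,0]$.

By Lemma 3.1, a status in a row $n\le n^*$ is continuing exactly when $d\le\beta(n)$. By Theorem 4.3, a status in a later row is continuing exactly when $N_d$ is stored and $n\le N_d$. Since $K=6M+O(1)$, the theorem follows. □

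## 6. RELATED WORK

Stopping rules for crowd answers have been studied under several models. CrowdScreen [12] optimizes strategies for known error rates. Abraham et al. [1] analyze a rule that compares the lead with a growing threshold. Li et al. [10] combine sequential testing with worker selection, and Boyarskaya and Ipeirotis [6] analyze voting with a fixed required margin. Bhatt et al. [4] treat a finite electorate with a deadline and compute its exact rule by backward induction. The model, the marginal income formula behind (4), and the bound for $d=1$ are due to Gao et al. [9].

The closest statistical work concerns tests with linear loss. When $a-b=1$, our problem is the Bayes test of $p\le\frac12$ against $p>\frac12$ of Moriguti and Robbins [11], for which Simons and Wu [14] gave analytic approximations. Ray [13] gave general bounds on the maximum sample size of Bayes procedures. For the Gaussian analogue, Bather [3] bounded the boundary by comparison arguments, and Breakwell and Chernoff [7] expanded it for large times.

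The inverse proportionality of boundary and time, and the scales $K^{2/3}$ and $K^{1/3}$, are familiar from that literature. We do not claim them as new. We have not compared the constants of Theorem 4.1 with those of [11, 14], and we claim no priority for that theorem when $a-b=1$. It gives explicit two-sided bounds for every $a>b$ in the model of [9].

On the algorithmic side, Ahmad et al. [2] price American options on a $T$-step lattice in $O(T\log^2T)$ operations, and Lemma 5.5 adapts their recursion. Evaluating one term of a polynomial recurrence in square-root time is due to Chudnovsky and Chudnovsky [8], with refinements by Bostan et al. [5]. The encoding in Lemma 5.3 is the classical method of images, and passing from a differential equation to a recurrence is standard. What we add is the crossing of a whole strip in $\tilde O(\sqrt{Td}+d)$ operations, together with a test that locates its end. We know of no earlier exact algorithm, even for $a-b=1$, that is sublinear in the horizon.

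## 7. CONCLUSION

For two-choice questions with a linear profit and a Beta$(a,b)$ prior with $a>b$, we gave a termination bound for every lead and a converse for leads up to order $M^{1/3}$. For fixed $a,b$, these determine the number of continuing statuses to first order. They also lead to an exact strategy generator that uses $\tilde O(M^{2/3})$ arithmetic operations in place of $O(M^2)$. We have not implemented the algorithm, and we do not know whether the exponent $2/3$ is optimal. Numerically stable versions and questions with more than two choices are left for future work.
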